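\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,theorem,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\def\al{\alpha}\def\ga{\gamma}\def\de{\delta}\def\ep{\varepsilon}
\def\si{\sigma}\def\om{\omega}\def\De{\Delta}
\def\bbe{{\bm\beta}}\def\bep{{\bm\varepsilon}}\def\bxi{{\bm\xi}}\def\brho{{\bm\rho}}
\def\ba{{\bm a}}\def\be{{\bm e}}\def\bs{{\bm s}}\def\bu{{\bm u}}\def\bv{{\bm v}}
\def\x{{\bm x}}\def\y{{\bm y}}\def\X{{\bm X}}
\def\Ic{{\cal I}}\def\Kc{{\cal K}}\def\Lc{{\cal L}}
\def\R{\mathbb{R}}\def\Fb{\overline{F}}\def\TV{{\rm TV}}

\begin{document}
\title{Posterior Robustness on Average,\\ Uniformly over All Proper Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known theorems on posterior robustness in linear regression with unknown scale restrict the prior.
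We show that the restriction can be removed, with bounds that do not depend on the prior, when the outliers retain their own noise.
Data are generated from the Bayesian model with a fixed design, and some of them are shifted by at least $\om$ times the error scale, in any way that does not use their errors.
We study the expected total variation distance between the posteriors with and without these outliers, maximized over all proper priors and all such shifts.
For a symmetric, positive and continuous error density $f$ with $zf(z)$ eventually nonincreasing, it tends to zero as $\om\to\infty$ if and only if $zf(z)$ is slowly varying and the nonoutliers outnumber the outliers in every direction of the design.
For $p$ covariates in general position, this means an excess of at least $p$ nonoutliers.
Under log-Pareto tails of index $\ga>1$, the exact order is $(\log\log\om)^{-\ga}$ if the excess is $p$ and $1/\log\om$ if it is larger.
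If the excess is $p-1$, each proper prior is robust in probability, but the maximal distance tends to one.

\par\vspace{4mm}
{\it Key words and phrases:\ Bayes, linear regression, outlier-proneness, posterior robustness, slow variation, super heavy-tailed distribution.}
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A heavy-tailed error distribution is put into a Bayesian regression model in the hope that gross outliers will then be ignored.
The prior is usually chosen for other reasons, and one would like the protection to hold whichever prior is chosen.
The early theory had this form.
Following Dawid (1973), O'Hagan (1979) proved outlier rejection for a location parameter under an arbitrary prior, so that outlier-proneness was a property of the error distribution alone.

This feature was lost when the scale became unknown.
Desgagn\'e (2013, 2015) and Gagnon et al.\ (2020) showed that log-regularly varying errors give full rejection, assuming a bound on the prior density.
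Hamura et al.\ (2022) admitted shrinkage priors at the cost of negative moments of the scale, and Gagnon (2025) treated conjugate and sub-exponential priors.
Conditions on the prior also remain in the results for models with a separate outlier component (Hamura et al., 2024; Arashi and Sadeghkhani, 2026).
Our starting point is Hamura (2023), who allowed the prior density of the scale to be unbounded, provided that the nonoutliers exceed the outliers by at least the number $p$ of coefficients.
That paper points out that the available conditions on the prior and on the number of outliers are tied to each other.

The purpose of the present paper is to eliminate the prior from the problem.
This cannot be done for exact observations moving along a deterministic path (Proposition \ref{prp:exact}).
It can be done if an outlier is a noisy observation plus a shift, and then more is true than robustness for each prior.
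On average over the data, the effect of the outliers vanishes {\it uniformly} over all proper priors, even if the shifts are chosen with knowledge of the prior, the parameters and the nonoutliers.
Within a standard class of error densities, we give a necessary and sufficient condition for this.
For designs in general position, the condition on the number of outliers is exactly that of Hamura (2023).
We also obtain rates for log-Pareto tails, which are doubly logarithmic on the boundary of that condition, and the exact condition for robustness under each prior separately.

Earlier proofs dominate the unnormalized posterior by an integrable function, which gives no uniformity in the prior.
Our argument is different.
A parameter value that fits some outliers has to give up equally many nonoutliers.
Exchanging the two groups bounds the weight of such values by the prior predictive density of another data set, restricted to an event that concerns only the errors.
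The probability of this event does not involve the prior.

The model and the criterion are described in Section \ref{sec:model}.
The results are stated and compared with earlier ones in Section \ref{sec:conditions} and proved in Sections \ref{sec:proof} and \ref{sec:each}.
A lemma on the design is proved in the Appendix, and inequalities for the error density are collected in the Supplementary Material.

\section{The Model}
\label{sec:model}
Let $\theta=(\bbe,\si)\in\R^p\times(0,\infty)$.
For $\Ic\subset\{1,\dots,n\}$, the likelihood of $\y_\Ic=(y_i)_{i\in\Ic}$ is
\[
p(\y_\Ic|\theta)=\prod_{i\in\Ic}f((y_i-\x_i^\top\bbe)/\si)/\si .
\]
Throughout, the fixed matrix $\X=(\x_1,\dots,\x_n)^\top$ has rank $p$ and no zero row, and $\X_\Ic$ consists of its rows in $\Ic$.
We always assume the following.
\begin{itemize}
\item[(F)] The density $f$ is symmetric, positive and continuous, and $g(z)=zf(z)$ is nonincreasing for sufficiently large $z$.
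\end{itemize}
In particular, $f$ and $g$ are bounded.
The function $g$ is slowly varying if $g(tz)/g(z)\to1$ as $z\to\infty$ for each $t>0$.

A prior $\Pi$ is any Borel probability measure on $\R^p\times(0,\infty)$.
The prior predictive density and the posterior are
\[
m(\y_\Ic)=\int p(\y_\Ic|\theta)\Pi(d\theta),\qquad
\Pi(d\theta|\y_\Ic)=p(\y_\Ic|\theta)\Pi(d\theta)/m(\y_\Ic).
\]
Note that $0<m(\y_\Ic)<\infty$ for almost all $\y_\Ic$.
Partition $\{1,\dots,n\}$ into nonempty sets $\Kc$ and $\Lc$, which index the nonoutliers and the outliers and are not known to the analyst.
The effect of the outliers is measured by
\[
\TV(\y)=\sup_A|\Pi(A|\y)-\Pi(A|\y_\Kc)| .
\]

Let $\theta\sim\Pi$, let $\ep_1,\dots,\ep_n$ be independent of $\theta$ and of each other with density $f$, and let $a_i=\x_i^\top\bbe+\si\ep_i$ be the clean data.
We observe
\begin{equation}
y_i=a_i\quad(i\in\Kc),\qquad y_i=a_i+\si\xi_i\quad(i\in\Lc). \label{eq:data}
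\end{equation}
We call a random vector $\bxi=(\xi_i)_{i\in\Lc}$ an $\om$-contamination if $|\xi_i|\ge\om$ for all $i\in\Lc$ and $\bep_\Lc$ is independent of $(\theta,\bep_\Kc,\bxi)$.
The shifts may therefore depend on $\Pi$, $\theta$ and $\y_\Kc$, may lie on a common hyperplane, and may have different orders of magnitude.
As in smoothed analysis (Spielman and Teng, 2004), the only thing that is not controlled is the noise added to them.
Since $\y$ has a Lebesgue density, $\TV(\y)$ is defined almost surely.

The usual paths $y_i=a_i+b_i\om$ correspond to $\xi_i=b_i\om/\si$.
We measure shifts in units of $\si$ because no fixed distance is large under all priors.
The quantity of interest is
\[
\De(\om)=\sup_\Pi\,\sup_{\bxi}\,E[\TV(\y)],
\]
where the suprema are over all priors and all $\om$-contaminations.
We say that the posterior is {\it uniformly robust} if $\De(\om)\to0$ as $\om\to\infty$.
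This is a property of $f$, $\X$ and $\Lc$ only.

\section{Conditions for Posterior Robustness}
\label{sec:conditions}
For $\bv\in\R^p$, let $\Kc(\bv)=\{i\in\Kc\mid\x_i^\top\bv\ne0\}$ and $\Lc(\bv)=\{i\in\Lc\mid\x_i^\top\bv\ne0\}$.
Define the margin
\[
d=\min\{|\Kc(\bv)|-|\Lc(\bv)|\mid \bv\in\R^p,\ \Lc(\bv)\ne\emptyset\}.
\]
If the design is in general position, that is, if any $p$ rows are linearly independent, and if $|\Kc|\ge p-1$, then
\begin{equation}
d=|\Kc|-|\Lc|-p+1. \label{eq:general}
\end{equation}
Indeed, a nonzero $\bv$ is orthogonal to at most $p-1$ rows, and all of these can be taken from $\Kc$.
In a one-way layout, $d\ge1$ means that the nonoutliers are a strict majority in each group.

\begin{thm}
\label{thm:uniform}
The posterior is uniformly robust if and only if $g$ is slowly varying and $d\ge1$.
If $g$ is slowly varying and $d\le0$, then $\De(\om)\to1$ as $\om\to\infty$.
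\end{thm}

For rates, we consider log-Pareto tails,
\begin{equation}
f(z)=\frac{c_f}{z(\log z)^{1+\ga}}\Big\{1+O\Big(\frac1{\log z}\Big)\Big\}\quad\text{as }z\to\infty, \label{eq:tail}
\end{equation}
where $c_f,\ga>0$.
The density used by Hamura (2023) and the log-Pareto-tailed normal density of Desgagn\'e (2015) satisfy (F) and (\ref{eq:tail}).
Let
\[
\psi(\om)=\frac1{\log\om}\int_0^{\log\om}\frac{ds}{(1+s)^\ga}.
\]

\begin{thm}
\label{thm:rate}
Suppose that (\ref{eq:tail}) holds.
Then there exist $c,C>0$, depending only on $f$, $\X$ and $\Lc$, such that the following hold for sufficiently large $\om$.
\begin{itemize}
\item[{\rm(i)}] If $d=1$, then $c(\log\log\om)^{-\ga}\le\De(\om)\le C(\log\log\om)^{-\ga}$.
\item[{\rm(ii)}] If $d\ge2$, then $c/\log\om\le\De(\om)\le C\psi(\om)$. In particular, $\De(\om)$ is of exact order $1/\log\om$ if $\ga>1$.
\end{itemize}
\end{thm}

If the prior is held fixed, one nonoutlier fewer is enough.
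The next theorem is a version of O'Hagan's outlier-proneness for regression with unknown scale.

\begin{thm}
\label{thm:each}
Suppose that $g$ is slowly varying.
Then the following are equivalent.
\begin{itemize}
\item[{\rm(i)}] $d\ge0$.
\item[{\rm(ii)}] For every prior and every random vector $\ba\in\R^n$ with a Lebesgue density, $\TV(\ba+\bs)\to0$ in probability as $\min_{i\in\Lc}|s_i|\to\infty$, where $\bs\in\R^n$ is nonrandom and $\bs_\Kc=\bm0$.
\item[{\rm(iii)}] For every prior, every $\de>0$ and every $\y_\Kc$, the posterior given the interval observations $[y_i-\de,y_i+\de]$, $1\le i\le n$, converges in total variation to the posterior given those with $i\in\Kc$ as $\min_{i\in\Lc}|y_i|\to\infty$.
\end{itemize}
\end{thm}

Part (ii) does not require the data to come from the model, and part (iii) involves no randomness.
Interval observations were used by Fern\'andez and Steel (1999) to avoid pathologies of heavy-tailed likelihoods.
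Noise or rounding cannot be dispensed with, however large $d$ is.

\begin{prp}
\label{prp:exact}
Suppose that $g$ is slowly varying.
Then there is a prior whose posteriors are proper for all data and for which $\limsup_{\om\to\infty}\TV(\y)>0$ along every path $y_i=a_i+b_i\om$ with fixed $a_i,b_i\in\R$ and $\{i\mid b_i\ne0\}=\Lc$.
\end{prp}

By (\ref{eq:general}), the condition $|\Kc|\ge|\Lc|+p$ of Hamura et al.\ (2022) and Hamura (2023) is $d\ge1$ for designs in general position.
It is weaker than the condition $|\Kc|\ge|\Lc|+2p-1$ of Gagnon et al.\ (2020) if $p\ge2$.
The same count appears in the breakdown bound for regression equivariant estimators (Rousseeuw and Leroy, 1987) and in the decoding of noiseless data by the sparsest residual (Cand\`es and Tao, 2005).
Theorem \ref{thm:uniform} shows that at this count the posteriors of all proper priors reject the outliers simultaneously.

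The priors may be discrete, may be spike-and-slab mixtures or live on a manifold, and need not have any moment.
Hyperparameters and model indicators are covered too, since adding them to $\theta$ does not change $\TV(\y)$.
If the true errors have a density bounded by $Af$, as normal errors do for some $A$, then $E[\TV(\y)]\le A^n\De(\om)$.
On the other hand, the earlier theorems concern fixed exact data, and that of Gagnon et al.\ (2020) allows improper priors, so they are not special cases of ours.
We do not track the dependence of the constants on $n$, and the bounds in Theorem \ref{thm:rate} (ii) do not match when $\ga\le1$.

\section{Proof of Theorems \ref{thm:uniform} and \ref{thm:rate}}
\label{sec:proof}
In this section, $c$ and $C$ are positive constants that may change from line to line and depend only on $f$, $\X$ and $\Lc$.
We write $\Fb(M)=P(|\ep_1|>M)$.
A set $B\subset\Kc$ is called a basis if $\X_B$ is square and invertible.

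The first lemma takes the place of the covering lemma of Gagnon et al.\ (2020) and Hamura (2023).
It is proved in the Appendix.

\begin{lem}
\label{lem:match}
Suppose that $d\ge0$.
Then for each $\bv\in\R^p$, there are a basis $B$ and an injection $\phi\colon\Lc\to\Kc$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] $|\x_i^\top\bv|\le C|\x_{\phi(i)}^\top\bv|$ for all $i\in\Lc$.
\item[{\rm(ii)}] If $d\ge1$, then $\phi(\Lc)\cap B=\emptyset$.
\item[{\rm(iii)}] If $d\ge2$, there is $j_0\in\Kc\setminus(B\cup\phi(\Lc))$ such that $\max_{i\in\Lc}|\x_i^\top\bv|\le C|\x_{j_0}^\top\bv|$.
\end{itemize}
\end{lem}

The second lemma allows us to exchange a set $J$ of nonoutliers for a set $S$ of outliers.
This is where the noise in the outliers is needed.

\begin{lem}
\label{lem:exchange}
Let $J\subset\Kc$ and $S\subset\Lc$ satisfy $|J|=|S|=s\ge1$, and suppose that $\Kc\setminus J$ contains a basis $B$.
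Let $h\ge0$ be a measurable function on $\R^{\Kc\setminus J}\times\R^S$ whose integral is at most $q>0$.
Then for every prior, every $\om$-contamination and every $M\ge1$,
\[
E\Big[1(\|\bep_\Kc\|_\infty\le M)\min\Big\{1,\frac{h(\y_{\Kc\setminus J},\y_S)}{m(\y_\Kc)}\Big\}\Big]\le C(M^sq)^{1/3}.
\]
\end{lem}

\noindent{\bf Proof.}\ \
Let
\[
\brho=\y_J-\X_J\X_B^{-1}\y_B=\si(\bep_J-\X_J\X_B^{-1}\bep_B),\qquad \nu(\brho)=(2\|\brho\|_\infty)^s .
\]
Given $(\theta,\bep_\Kc,\bxi)$, the density of $\y_S$ is at most $(\sup f/\si)^s$.
If $\|\bep_\Kc\|_\infty\le M$, then $\|\brho\|_\infty\le CM\si$, and so this density is at most $A/\nu(\brho)$ with $A=CM^s$.

For $\tau>0$, let $N(\y_{\Kc\setminus J},\tau)$ be the Lebesgue measure of the subset of $\R^S$ on which $h(\y_{\Kc\setminus J},\cdot)>\tau$.
Fix $\eta>0$ and let
\[
Q=\{\y_\Kc\mid A\,N(\y_{\Kc\setminus J},\eta\,m(\y_\Kc))>\eta\,\nu(\brho)\}.
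\]
If $\|\bep_\Kc\|_\infty\le M$ and $\y_\Kc\notin Q$, the conditional probability that $h(\y_{\Kc\setminus J},\y_S)>\eta\,m(\y_\Kc)$ is at most $\eta$.
Hence the expectation in the lemma is at most $2\eta+P(\y_\Kc\in Q)$.

Since $N$ is nonincreasing in $\tau$,
\[
\eta\,m(\y_\Kc)1(\y_\Kc\in Q)\le\int_0^\infty1\{\nu(\brho)<A\,N(\y_{\Kc\setminus J},\tau)/\eta\}\,d\tau .
\]
For fixed $\y_{\Kc\setminus J}$, the set of $\y_J$ with $\nu(\brho)<x$ is a cube of volume $x$.
Integrating first in $\y_J$, and recalling that $\y_\Kc$ has density $m$, we obtain
\[
P(\y_\Kc\in Q)\le\frac A{\eta^2}\iint N(\y_{\Kc\setminus J},\tau)\,d\tau\,d\y_{\Kc\setminus J}\le\frac{Aq}{\eta^2}.
\]
Take $\eta=(Aq)^{1/3}$.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of the upper bounds.}\ \
Suppose that $g$ is slowly varying and $d\ge1$.
By Lemma \ref{lem:match}, $\X_\Kc$ has rank $p$ and $|\Kc|\ge p+1$.
Let $M$ exceed a sufficiently large constant and suppose that
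\begin{equation}
\om\ge M^8\qquad\text{and}\qquad g(z/M^4)\le C_0\,g(z)\quad\text{for all }z\ge\om/2, \label{eq:Mom}
\end{equation}
where $C_0$ depends only on $f$.
For fixed $M$, this holds with $C_0=2$ for large $\om$.
Under (\ref{eq:tail}), the second inequality follows from the first.
By (\ref{eq:Mom}) and the monotonicity of $g$,
\begin{equation}
f(z/t)/t\le C_0f(z)\qquad\text{if }|z|\ge\om/2\text{ and }0<t\le M^4. \label{eq:flat}
\end{equation}
Fix a prior and an $\om$-contamination.

\medskip
{\it Step 1: A second copy of the parameter.}
Given $(\theta,\bep,\bxi)$, draw $\theta'=(\bbe',\si')$ from $\Pi(\cdot|\y_\Kc)$, and let $E'$ denote expectation over this draw only.
Then $(\theta',\y_\Kc)$ has the same distribution as $(\theta,\y_\Kc)$, a standard identity (see, for example, Cook et al., 2006).
Therefore, whatever the prior is, the components of
\[
\be=(\y_\Kc-\X_\Kc\bbe')/\si'
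\]
are independent with density $f$.
Put $\bu=(\bbe'-\bbe)/\si$, $t=\si'/\si$, and $z_i=\ep_i+\xi_i$ for $i\in\Lc$.
Let $r(\cdot)$ be the Euclidean distance to the column space of $\X_\Kc$.
Then
\begin{equation}
t\be=\bep_\Kc-\X_\Kc\bu,\qquad t\,r(\be)=r(\bep_\Kc). \label{eq:pivot}
\end{equation}
The density of $\Pi(\cdot|\y)$ with respect to $\Pi(\cdot|\y_\Kc)$ is $w/E'[w]$, where
\[
w=\frac{p(\y_\Lc|\theta')}{p(\y_\Lc|\theta)}=\prod_{i\in\Lc}\frac{f((z_i-\x_i^\top\bu)/t)}{t\,f(z_i)} .
\]
Consequently,
\begin{equation}
\TV(\y)=\tfrac12E'\big|w/E'[w]-1\big|\le\tfrac12\big|1-E'[w]\big|+\tfrac12E'|w-1|\le E'|w-1|. \label{eq:tv}
\end{equation}

Define
\[
G=\{\|\bep\|_\infty\le M,\ r(\bep_\Kc)\ge1/M\},\qquad G'=\{\|\be\|_\infty\le M,\ r(\be)\ge1/M\}.
\]
The inner product of $\bep_\Kc$ with a unit vector orthogonal to the columns of $\X_\Kc$ has a bounded density.
Thus
\begin{equation}
P(r(\bep_\Kc)<x)\le Cx\quad(x>0),\qquad P(G^c)+P(G'^c)\le C\{\Fb(M)+1/M\}. \label{eq:G}
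\end{equation}
On $G$, we have $|z_i|\ge\om/2$ for all $i\in\Lc$.
Let $S=\{i\in\Lc\mid|\x_i^\top\bu|>|z_i|/2\}$.
By Lemma \ref{lem:f} (i) and (\ref{eq:flat}),
\begin{equation}
p(y_i|\theta')\le C\,p(y_i|\theta)\qquad\text{on }G\cap\{t\le M^4\}\text{ for all }i\in\Lc\setminus S. \label{eq:unfitted}
\end{equation}
Hence $w\le C$ on $G$ outside the two events
\[
H_1=\{t>M^4\},\qquad H_2=\{t\le M^4,\ S\ne\emptyset\}.
\]
Using (\ref{eq:tv}), (\ref{eq:G}) and $\TV(\y)\le1$, we get
\begin{equation}
E[\TV(\y)]\le\Lambda+C\{\Fb(M)+1/M\}+E[w1_{G\cap H_1}]+E\big[1_G\min\{1,E'[w1_{H_2}]\}\big], \label{eq:split}
\end{equation}
where $\Lambda=E[|w-1|1_{G\cap G'}]$.

\medskip
{\it Step 2: Large scales.}
On $G\cap H_1$, apply Lemma \ref{lem:match} to $\bv=\bu/t$.
By (\ref{eq:pivot}), $|\x_i^\top\bv|\le C(1+|e_{\phi(i)}|)$ for $i\in\Lc$.
Parts (ii) and (iii) of Lemma \ref{lem:f} with $\kappa=1/(2|\Lc|)$, and then part (i), give
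\[
w\le\frac{Ct^{1/2}}{\prod_{i\in\Lc}f(\x_i^\top\bv)}\le\frac{Ct^{1/2}}{\prod_{j\in\phi(\Lc)}f(e_j)}\le\frac{Ct^{1/2}}{\prod_{j\in\Kc\setminus B}f(e_j)} .
\]
Also, $t\,r(\be)\le\sqrt nM$.
Summing over all bases,
\[
E[w1_{G\cap H_1}]\le C\sum_B\int\Big\{\frac M{r(\be)}\Big\}^{1/2}1\{r(\be)\le\sqrt nM^{-3}\}\prod_{j\in B}f(e_j)\,d\be .
\]
Here $r(\be)$ is a norm of the vector $\be_{\Kc\setminus B}-\X_{\Kc\setminus B}\X_B^{-1}\be_B$, whose dimension is $|\Kc|-p\ge1$.
Integrating first in $\be_{\Kc\setminus B}$, we find that
\begin{equation}
E[w1_{G\cap H_1}]\le CM^{1/2}M^{-3(|\Kc|-p-1/2)}\le C/M. \label{eq:H1}
\end{equation}

\medskip
{\it Step 3: The exchange.}
On $G\cap H_2$, apply Lemma \ref{lem:match} to $\bv=\bu$ and put $J=\phi(S)$.
For $i\in S$ and $j=\phi(i)$, we have $t|e_j|\ge|\x_j^\top\bu|-M\ge c|z_i|$.
By Lemma \ref{lem:f} (i) and (\ref{eq:flat}),
\[
p(y_j|\theta')=\frac{f(e_j)}{t\si}\le C\frac{f(z_i/t)}{t\si}\le C\frac{f(z_i)}\si=C\,p(y_i|\theta).
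\]
Together with (\ref{eq:unfitted}), this shows that
\begin{equation}
w\,p(\y_\Kc|\theta')\le C\,p(\y_{\Kc\setminus J}|\theta')\,p(\y_S|\theta'). \label{eq:swap}
\end{equation}

We next show that $\be_{\Kc\setminus J}$ lies in a set $D$ that depends only on $M$, $\om$ and the chosen indices and has probability at most $Cq$ under independent sampling from $f$, where
\[
q=\begin{cases}\Fb(\om^{1/3}),&\text{if }d=1,\\ M/\om,&\text{if }d\ge2.\end{cases}
\]
Suppose that $d=1$.
Since $S\ne\emptyset$, we have $\|\bu\|\ge c\om$ and hence $t\|\be_B\|_\infty\ge c\om$.
As $t\le\om^{1/2}$, we can take $D=\{\|\be_B\|_\infty>\om^{1/3}\}$.
Suppose that $d\ge2$, and let $\mu=\x_{j_0}^\top\X_B^{-1}\be_B$.
By (\ref{eq:pivot}) and Lemma \ref{lem:match} (iii),
\[
t|e_{j_0}-\mu|=|\ep_{j_0}-\x_{j_0}^\top\X_B^{-1}\bep_B|\le CM,\qquad t|e_{j_0}|\ge c\om .
\]
We take $D=\{|e_{j_0}-\mu|\le\eta|e_{j_0}|\}$ with $\eta=CM/\om\le1/2$.
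Given $\be_B$, this confines $|e_{j_0}|$ to $[|\mu|/(1+\eta),|\mu|/(1-\eta)]$, which has probability at most $C\eta$ because $f(z)\le C/|z|$.

For each of the finitely many possible values of $(S,J,B)$, and of $j_0$ if $d\ge2$, define
\[
h(\y_{\Kc\setminus J},\y_S)=\int1\Big(\frac{\y_{\Kc\setminus J}-\X_{\Kc\setminus J}\bbe'}{\si'}\in D\Big)p(\y_{\Kc\setminus J}|\theta')\,p(\y_S|\theta')\,\Pi(d\theta').
\]
By Fubini's theorem, the integral of $h$ is the probability of $D$, which is at most $Cq$.
By (\ref{eq:swap}), on $G$ we have $E'[w1_{H_2}]\le C\sum h(\y_{\Kc\setminus J},\y_S)/m(\y_\Kc)$, the sum being over these values.
We apply Lemma \ref{lem:exchange} to each term and insert the result and (\ref{eq:H1}) into (\ref{eq:split}).
This gives
\begin{equation}
E[\TV(\y)]\le\Lambda+C\{\Fb(M)+1/M+(M^{|\Lc|}q)^{1/3}\}. \label{eq:main}
\end{equation}

\medskip
{\it Step 4: Conclusion.}
On $G\cap G'$, it follows from (\ref{eq:pivot}) that $|\log t|\le\log(\sqrt nM^2)$ and $\|\bu\|\le CM^3$.
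The $i$th factor of $w$ equals
\begin{equation}
\frac{|z_i|}{|z_i-\x_i^\top\bu|}\,\frac{g(|z_i-\x_i^\top\bu|/t)}{g(|z_i|)} . \label{eq:factor}
\end{equation}
The convergence in the definition of slow variation is uniform for $t$ in compact subsets of $(0,\infty)$ (Bingham et al., 1987, Theorem 1.2.1).
Hence, for fixed $M$, we have $\Lambda\to0$ as $\om\to\infty$ uniformly in $\Pi$ and $\bxi$.
Since also $q\to0$, (\ref{eq:main}) yields $\limsup_{\om\to\infty}\De(\om)\le C\{\Fb(M)+1/M\}$.
Letting $M\to\infty$ proves the sufficiency in Theorem \ref{thm:uniform}.

Now assume (\ref{eq:tail}), so that $\Fb(M)$ is of exact order $(\log M)^{-\ga}$.
Since $M^8\le\om$, (\ref{eq:factor}) shows that on $G\cap G'$,
\[
|w-1|\le C\,\frac{1+|\log t|}{\log\om}\le C\,\frac{1+|\log r(\bep_\Kc)|+|\log r(\be)|}{\log\om}.
\]
On this event, both $|\log r(\bep_\Kc)|$ and $|\log r(\be)|$ are at most $\log\om$.
By (\ref{eq:G}), each of them exceeds $s>0$ with probability at most $Ce^{-s}+n\Fb(e^s/\sqrt n)\le C(1+s)^{-\ga}$.
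Thus $\Lambda\le C\psi(\om)$.
In (\ref{eq:main}), take $M=(\log\om)^{\ga/(2|\Lc|)}$ if $d=1$ and $M=\om^{1/(8|\Lc|+8)}$ if $d\ge2$.
Then $M^{|\Lc|}q$ is at most $C(\log\om)^{-\ga/2}$ in the first case and equals $\om^{-7/8}$ in the second.
The upper bounds in Theorem \ref{thm:rate} follow.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of the lower bounds.}\ \
{\it Step 1: The error density.}
Assume only (F).
Let $\Pi$ give mass $1/2$ to each of $(\bm0,1)$ and $(\bm0,4)$.
Let $\om$ be large, let $z\ge\om$, and take $\xi_i=3z$ for all $i\in\Lc$.
The event $\{\si=1,\ \|\bep\|_\infty\le1\}$ has a fixed positive probability.
On it, the posterior odds of $\si=4$ given $\y_\Kc$ lie in $[c,C]$, and $y_i\in[2z,4z]$ for $i\in\Lc$.
The outliers multiply these odds by $\prod_{i\in\Lc}g(y_i/4)/g(y_i)\ge g(z)/g(2z)\ge1$.
Therefore,
\begin{equation}
\De(\om)\ge c\sup_{z\ge\om}\{1-g(2z)/g(z)\}. \label{eq:scale}
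\end{equation}
If $\De(\om)\to0$, then $g(2z)/g(z)\to1$, and so $g$ is slowly varying by monotonicity.
Under (\ref{eq:tail}), with $N=\lceil\log_2\om\rceil$, the product of the ratios $g(2^{k+1}\om)/g(2^k\om)$, $0\le k<N$, tends to $2^{-1-\ga}$.
One of them is thus at most $1-c/\log\om$, and (\ref{eq:scale}) gives the lower bound in Theorem \ref{thm:rate} (ii).

\medskip
{\it Step 2: A prior with an atom.}
From now on, $g$ is slowly varying.
Let $\bv$ attain the minimum in the definition of $d$, scaled so that $|\x_i^\top\bv|\ge2$ for all $i\in\Kc(\bv)\cup\Lc(\bv)$.
Let $\si=1$ and $\bbe=\tau\bv$, where $\tau=0$ with probability $\al\in(0,1)$ and $\tau$ is otherwise uniform on $[\om,2\om]$.
Take $\xi_i=-\tau\x_i^\top\bv$ if $\tau\ne0$ and $i\in\Lc(\bv)$, and $\xi_i=\om$ in all other cases.
Let $R$ be the posterior odds of $\tau=0$ given $\y$.
Since $E[\Pi(\tau=0|\y_\Kc)]=\al$,
\begin{equation}
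\De(\om)\ge E[R/(1+R)]-\al. \label{eq:atom}
\end{equation}

For $1\le M\le\om$, consider the event $A=\{\tau\ne0,\ \|\bep_\Lc\|_\infty\le M,\ \|\bep_\Kc\|_\infty\le\om\}$.
On $A$, we have $|y_j|\le C\om$ for $j\in\Kc(\bv)$.
For $i\in\Lc(\bv)$, we have $|y_i|\le M$ and $|y_i-\tau'\x_i^\top\bv|\ge\om$ for all $\tau'\in[\om,2\om]$.
The remaining observations cancel from $R$.
By Lemma \ref{lem:f} (i), on $A$,
\begin{equation}
R\ge c_M\,\al\,\frac{\om f(\om)^d}{I},\qquad I=\int_\om^{2\om}\prod_{j\in\Kc(\bv)}f(y_j-\tau'\x_j^\top\bv)\,d\tau', \label{eq:odds}
\end{equation}
where $c_M>0$ may also depend on $M$.

\medskip
{\it Step 3: The case $d\le0$.}
If $\Kc(\bv)\ne\emptyset$, then $I\le C$.
If $\Kc(\bv)=\emptyset$, then $I=\om$ and $d\le-1$.
In both cases, $R\to\infty$ uniformly on $A$ for fixed $\al$ and $M$.
By (\ref{eq:atom}),
\[
\liminf_{\om\to\infty}\De(\om)\ge(1-\al)\{1-\Fb(M)\}^{|\Lc|}-\al .
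\]
Letting $M\to\infty$ and $\al\to0$ completes the proof of Theorem \ref{thm:uniform}.

\medskip
{\it Step 4: The case $d=1$.}
Assume (\ref{eq:tail}), and take $M=1$ and $\al=1/\log\om$.
There are two distinct indices $j,k\in\Kc(\bv)$.
For every $\tau'$,
\[
\frac{y_j-\tau'\x_j^\top\bv}{\x_j^\top\bv}-\frac{y_k-\tau'\x_k^\top\bv}{\x_k^\top\bv}=Z,\qquad\text{where}\quad Z=\frac{\ep_j}{\x_j^\top\bv}-\frac{\ep_k}{\x_k^\top\bv}.
\]
Hence, at each $\tau'$, one of the two corresponding factors in $I$ is at most $C/|Z|$.
Each of them is integrable in $\tau'$, and so $I\le C/|Z|$.
By (\ref{eq:odds}), $R\ge c|Z|(\log\om)^{-2-\ga}$ on $A$.
Thus, for large $\om$, we have $R\ge1$ whenever $\tau\ne0$, $(\log\om)^{3+\ga}\le|\ep_j|\le\om$, and $|\ep_i|\le1$ for all $i\ne j$.
This event has probability at least $c(\log\log\om)^{-\ga}$.
Now (\ref{eq:atom}) gives the lower bound in Theorem \ref{thm:rate} (i).
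\hfill$\Box$

\section{Proof of Theorem \ref{thm:each} and Proposition \ref{prp:exact}}
\label{sec:each}
In this section, constants may also depend on the quantities that are held fixed.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:each}.}\ \
Suppose that $d\ge0$.
Fix $M\ge1$, let $Q=[-M,M]^n$, and put
\[
h_\bs(\ba,\theta)=p(\ba+\bs|\theta)\Big/\prod_{i\in\Lc}f(s_i).
\]
For each $\theta$, slow variation implies that $h_\bs(\ba,\theta)\to p(\ba_\Kc|\theta)$ uniformly in $\ba\in Q$ as $\min_{i\in\Lc}|s_i|\to\infty$.

Let $\bar\si=\max\{\si,1\}$.
For all $\mu\in\R$ and $\si>0$,
\[
\int_{-M}^Mf((\mu+a)/\si)\frac{da}\si\le C\,\frac{f(\mu/\bar\si)}{\bar\si}.
\]
This follows from Lemma \ref{lem:f} (i) if $\si\ge1$, and from Lemma \ref{lem:f} (iv) and (i) if $\si<1$ and $|\mu|>2M$.
In the remaining case, it holds because the left-hand side is at most one.
Put $\bv=\bbe/\bar\si$.
By Lemma \ref{lem:f} (ii) and (iii),
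\[
\int_Qh_\bs(\ba,\theta)\,d\ba\le C\prod_{j\in\Kc}\frac{f(\x_j^\top\bv)}{\bar\si}\prod_{i\in\Lc}\frac{\bar\si^{1/2}}{f(\x_i^\top\bv)}\le C
\]
for all $\theta$ and $\bs$, where the last step uses Lemma \ref{lem:match} (i) and Lemma \ref{lem:f} (i).
By the bounded convergence theorem, for every prior,
\begin{equation}
\int\!\!\int_Q|h_\bs(\ba,\theta)-p(\ba_\Kc|\theta)|\,d\ba\,\Pi(d\theta)\to0. \label{eq:L1}
\end{equation}

As in (\ref{eq:tv}), $\TV(\ba+\bs)\le\int|h_\bs(\ba,\theta)-p(\ba_\Kc|\theta)|\Pi(d\theta)/m(\ba_\Kc)$.
Hence $\TV(\ba+\bs)\to0$ in Lebesgue measure on $Q$.
Since $M$ is arbitrary, (ii) follows.
For (iii), take $\bs_\Lc=\y_\Lc$ and let $Q$ contain the box $\prod_{j\in\Kc}[y_j-\de,y_j+\de]\times[-\de,\de]^\Lc$.
The integral of $h_\bs$ over this box is proportional to the likelihood of all the intervals.
By (\ref{eq:L1}), it converges in $L^1(\Pi)$ to $(2\de)^{|\Lc|}$ times the likelihood of the intervals in $\Kc$, which is positive.
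This proves (iii).

Conversely, suppose that $d<0$ and let $\bv$ attain the minimum.
Let $\si=1$, let $\bbe=\bm0$ with probability $1/2$, and let $\bbe=2^N\bv$ with probability proportional to $N^{-2}$ for $N\ge1$.
Take $s_i=2^N\x_i^\top\bv$ for $i\in\Lc(\bv)$ and $s_i=2^N$ for $i\in\Lc\setminus\Lc(\bv)$.
For any fixed $\ba$ and $\y=\ba+\bs$, the posterior odds of $2^N\bv$ against $\bm0$ are at least $cN^{-2}f(2^N)^d\to\infty$, for exact and for interval observations alike.
The posterior probability of $\bbe=\bm0$ therefore tends to zero, whereas it is positive given the nonoutliers.
Thus (ii) and (iii) both fail.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prp:exact}.}\ \
Fix $i\in\Lc$ and choose $\bv$ with $\x_i^\top\bv=1$ and $\x_j^\top\bv\ne0$ for all $j$.
For integers $N$, give mass proportional to $1/(1+N^2)$ to $\theta_N=(N\bv,2^{-|N|})$.
Since $p(y_j|\theta_N)\le C/|y_j-N\x_j^\top\bv|$, all posteriors are proper.

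Along any of the paths, $y_i$ passes through all integers $N$ of the sign of $b_i$ with $|N|$ large.
When $y_i=N$, we have $p(y_i|\theta_N)=2^{|N|}f(0)$, and all the residuals at $\theta_N$ are at most $C|N|$ in absolute value.
By Lemma \ref{lem:f} (iii) with $\kappa=1/n$, $p(y_j|\theta_N)\ge c\,2^{-|N|/n}N^{-2}$ for $j\ne i$.
Thus $p(\y|\theta_N)\ge c\,2^{|N|/n}N^{-2n}$, while $p(\y|\theta_0)\le C$.
It follows that $\Pi(\{\theta_0\}|\y)\to0$ along these values of $\om$, although $\Pi(\{\theta_0\}|\y_\Kc)>0$.
\hfill$\Box$

\section{Appendix. Proof of Lemma \ref{lem:match}}
For a subspace $V\subset\R^p$, let $\Kc(V)$ and $\Lc(V)$ be the sets of indices in $\Kc$ and $\Lc$ whose rows are not orthogonal to $V$, and let $W(V)=|\Kc(V)|-|\Lc(V)|$.
If $\Lc(V)=\emptyset$, then $W(V)\ge\dim V$ because $\X$ has rank $p$.
We claim that if $\Lc(V)\ne\emptyset$, then
\begin{equation}
W(V)\ge\begin{cases}0,&\text{if }d\ge0,\\ \dim V,&\text{if }d\ge1,\\ \dim V+1,&\text{if }d\ge2.\end{cases} \label{eq:W}
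\end{equation}
This is a signed analogue of the strict monotonicity of generalized Hamming weights (Wei, 1991).

Since $V$ is not a finite union of proper subspaces, some $\bv\in V$ has $\Kc(\bv)=\Kc(V)$ and $\Lc(\bv)=\Lc(V)$.
Hence $W(V)\ge d$.
This proves the first line, and also the other two when $\dim V=1$.
We prove $W(V)\ge\dim V+\iota$ by induction on $k=\dim V$, where $\iota=0$ for the second line and $\iota=1$ for the third.
Let $k\ge2$, and let $U_1,\dots,U_N$ be the distinct hyperplanes of $V$ of the form $V\cap\x_i^\perp$.
We have $N\ge2$ because $\X$ has rank $p$.
A row that is not orthogonal to $V$ is orthogonal to exactly one of them.
Therefore $\sum_lW(U_l)=(N-1)W(V)$, and $\Lc(U_l)\ne\emptyset$ for at least $N-1$ values of $l$.
It follows that
\[
(N-1)W(V)\ge(N-1)(k-1+\iota)+(k-1).
\]
Since $k\ge2$ and $W(V)$ is an integer, $W(V)\ge k+\iota$.
This proves (\ref{eq:W}).

Now fix $\bv\in\R^p$.
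The matrix $\X_\Kc$ has rank $p$, since a nonzero vector in its null space would give $d<0$.
For $k=1,\dots,p$ in turn, let $V_k$ be the orthogonal complement of $\x_{j_1},\dots,\x_{j_{k-1}}$, and let $j_k$ minimize $|\x_j^\top\bv|$ over $j\in\Kc(V_k)$.
Then $B=\{j_1,\dots,j_p\}$ is a basis, $|\x_{j_k}^\top\bv|$ is nondecreasing in $k$, and $|\Kc(V_k)\cap B|=\dim V_k$.

For $i\in\Lc$, let $k(i)$ be the least $k$ such that $\x_i$ is in the span of $\x_{j_1},\dots,\x_{j_k}$.
There are only finitely many bases, so the coefficients of $\x_i$ in this span are bounded independently of $\bv$.
Hence
\begin{equation}
|\x_i^\top\bv|\le C|\x_{j_{k(i)}}^\top\bv|\le C|\x_j^\top\bv|\qquad\text{for all }j\in\Kc(V_{k(i)}). \label{eq:greedy}
\end{equation}
Note that $\Lc(V_k)=\{i\in\Lc\mid k(i)\ge k\}$.

Go through $\Lc$ in nonincreasing order of $k(i)$, and let $\phi(i)$ be any unused element of $\Kc(V_{k(i)})$.
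When $i$ is reached, fewer than $|\Lc(V_{k(i)})|$ elements have been used, so this is possible by the first line of (\ref{eq:W}).
If $d\ge1$, the second line allows us to avoid $B$.
If $d\ge2$, the third line allows us to reserve an index $j_0\in\Kc(V_{k^*})\setminus B$ in advance, where $k^*=\max_{i\in\Lc}k(i)$, and to avoid $B\cup\{j_0\}$.
Since $\Kc(V_{k^*})\subset\Kc(V_{k(i)})$ for all $i\in\Lc$, the inequalities in (i) and (iii) follow from (\ref{eq:greedy}).
\hfill$\Box$

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\section{Inequalities for the Error Density}
The following elementary bounds are used in Sections \ref{sec:proof} and \ref{sec:each}.
For log-Pareto tails, related bounds appear in Hamura et al.\ (2022) and Hamura (2023).

\begin{lem}
\label{lem:f}
Suppose that (F) holds and that $g$ is slowly varying.
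Let $A\ge1$ and $0<\kappa<1$.
Then there exist $c,C>0$, depending only on $f$, $A$ and $\kappa$, such that the following hold.
\begin{itemize}
\item[{\rm(i)}] $f(z')\le Cf(z)$ whenever $|z|\le A(1+|z'|)$.
\item[{\rm(ii)}] $f(z-\mu)f(\mu)\le Cf(z)$ for all $z,\mu\in\R$.
\item[{\rm(iii)}] $f(z)\ge c(1+|z|)^{-1-\kappa}$ and $f(z/t)/t\le Ct^\kappa f(z)$ for all $z\in\R$ and $t\ge1$.
\item[{\rm(iv)}] $f(z/t)/t\le Cf(z)$ for all $|z|\ge1$ and $0<t\le1$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}\ \
By (F), we have $f(x')\le Cf(x)$ for $x'\ge x\ge0$ and $g(x')\le Cg(x)$ for $x'\ge x\ge1$.
The second inequality is (iv).
The function $f(A(1+x))/f(x)$ is positive and continuous on $[0,\infty)$ and tends to $1/A$, so it is bounded away from zero.
With the first inequality, this gives (i).
Part (ii) follows from (i), since $f$ is bounded and one of $|z-\mu|$ and $|\mu|$ is at least $|z|/2$.

For (iii), we use Potter's bound (Bingham et al., 1987, Theorem 1.5.6), which states that $g(x)\le C(x'/x)^\kappa g(x')$ for $x'\ge x\ge1$.
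Taking $x=1$ gives the first assertion.
Taking $x=|z|/t$ and $x'=|z|$ gives the second when $|z|\ge t$.
When $|z|<t$, we have $f(z/t)/t\le C/t$ and $f(z)\ge c(2t)^{-1-\kappa}$, which completes the proof.
\hfill$\Box$

\end{document}
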